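\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\HH{\mathbb{H}}
\def\g{\mathfrak{g}}
\def\UU{\mathcal{U}}
\def\SO{\mathrm{SO}}
\def\SU{\mathrm{SU}}
\def\Un{\mathrm{U}}
\def\Sp{\mathrm{Sp}}
\def\Spin{\mathrm{Spin}}
\def\tr{\operatorname{tr}}
\def\grad{\operatorname{grad}}
\def\hess{\operatorname{hess}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Which Orbit Problems Share the Benign Landscape of the Eigendecomposition Problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eigendecomposition problem minimizes a linear function of the data over a group orbit, and it has no spurious local minimizers for any data or weights. We ask which other orbit problems have this property. For a compact connected group acting irreducibly, we prove that such a problem is either an eigenvalue problem, in the sense of polar representations, or belongs to an explicit list of six families and two single cases. In particular, if the group is simple, or if the orbit space has dimension at least seven, the eigenvalue problems are the only ones. Three entries of the list were known to have the property. We prove it for two more, built from $G_2$ and $\Spin(7)$, which lie outside the classical class of taut representations. For the remaining three entries the converse is left open.
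\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} non-convex estimation procedures begin with a spectral step, and that step can be trusted to reach a global optimum however noisy the data are. The reason is geometric. The ordered leading eigenvectors of a symmetric matrix $Y$ minimize the Brockett cost $-\tr(X^\top YXN)$ over matrices $X$ with orthonormal columns~\cite{brockett}, and every local minimizer of this cost is global.

Li, Tang and Wakin~\cite{ltw} quantified this geometry. They proved a robust strict saddle property for the population cost and transferred it to the empirical cost by uniform convergence, in the spirit of~\cite{mbm}. Their work draws attention to a special feature of the eigendecomposition problem. The empirical cost is itself a Brockett cost, so samples are needed only to place the minimizer correctly. Spurious local minimizers are absent at every sample size.

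In this work, we ask whether other problems are as well behaved. We keep the two structural features of the Brockett cost: it is linear in the data, and the variable $XNX^\top$ ranges over an orbit of a compact group. This class contains the singular value decomposition, Procrustes problems, rotational alignment and orthogonal tensor approximation. We call a problem \emph{benign} if it has no spurious local minimizer for any data and any weights.

The closest earlier work is in submanifold geometry. Being benign is the two-piece property of Kuiper and Banchoff~\cite{kuiper,banchoff}, imposed on all orbits. Orbits associated with symmetric spaces have a much stronger property, tautness~\cite{bs}: for generic data, the number of critical points of \emph{each} index equals the corresponding $\mathbb{Z}_2$ Betti number. See~\cite{lkb,lt} for the related hidden convexity. Dadok~\cite{dadok} classified the polar representations, and Gorodski and Thorbergsson~\cite{gt02,gt03} classified the taut irreducible ones. Tautness constrains every saddle point, whereas a local search is defeated only by local minimizers. To our knowledge, no classification was available under the weaker hypothesis.

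We show that, for compact connected groups acting irreducibly, every benign problem is an eigenvalue problem or appears in Table~\ref{tab}. We also show that the weaker hypothesis changes the answer: two entries of the table are benign without being taut. We do not decide whether the last three entries are benign. The use of osculating spaces and slice representations comes from~\cite{kuiper,dadok,gt03}. The homological counts that tautness permits are not available here, and we use local obstructions in their place.

Section~\ref{sec:prob} formulates the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:appl} gives applications, and Section~\ref{sec:conc} lists what remains open. The proofs are in the appendices.

\textbf{Notation:} For a compact Lie group $G$ with Lie algebra $\g$, we write $G^\circ$ for the identity component, $G_x$ for the stabilizer of $x$, and $N_x=(\g x)^\perp$ for the normal space of the orbit $Gx$ at $x$. Gradients and Hessians refer to the metric that an orbit inherits from the ambient space. The group $\Sp(n)$ is the compact symplectic group acting on $\C^{2n}=\HH^n$. Symmetric and exterior powers are $S^d$ and $\Lambda^d$, and a subscript $0$ denotes the traceless part.

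\section{Problem Formulation}\label{sec:prob}

Let $G$ act orthogonally on a Euclidean space $V$. Given a weight $x\in V$ and data $y\in V$, we consider
\begin{equation}\label{eq:prob}
\min_{z\in Gx}~f_y(z),\qquad f_y(z)=-\ip{y}{z}.
\end{equation}
The Brockett cost arises when the orthogonal group acts on symmetric matrices by conjugation and $z=XNX^\top$. If $y$ is a random surrogate with mean $m$, then $f_y$ is an empirical risk and $f_m$ is its population risk.

\begin{Definition}
The representation $V$ is \emph{benign} if, for all $x,y\in V$, every local minimizer of~\eqref{eq:prob} is global.
\end{Definition}

\begin{Definition}
The representation $V$ is an \emph{eigenvalue problem} if it is polar, that is, if some linear subspace meets every orbit, and does so orthogonally.
\end{Definition}

This subspace, called a section, plays the role of the diagonal matrices. By~\cite{dadok}, a polar representation of a connected group has the same orbits as the isotropy representation of a symmetric space. The classical instances are the eigendecomposition and the singular value decomposition over $\R$, $\C$ and $\HH$, the Takagi factorization, and their skew-symmetric analogues.

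We write $c(V)$ for the dimension of the orbit space $V/G$. In an eigenvalue problem it is the number of independent eigenvalues.

\section{Main Results}\label{sec:main}

\subsection{Warm Up: A Dichotomy}

We first show that being benign is equivalent to a global inequality, and that its failure is stable. This is a quantitative form of the classical description of the two-piece property by supporting spheres~\cite{banchoff}. It is proved in Appendix~\ref{app:dich}.

\begin{Proposition}\label{prop}
For any orthogonal representation of a compact Lie group, exactly one of the following holds.
\begin{enumerate}
\item $V$ is benign. For all $x,y\in V$, all $z,z'\in Gx$, and every real $\gamma$ with $\hess f_y(z)\succeq\gamma I$,
\begin{equation}\label{eq:global}
f_y(z')\ge f_y(z)+\ip{\grad f_y(z)}{z'-z}+\tfrac{\gamma}{2}\|z'-z\|^2 .
\end{equation}
\item Problem~\eqref{eq:prob} has a spurious local minimizer for every $(x,y)$ in a nonempty open subset of $V\times V$.
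\end{enumerate}
\end{Proposition}

\subsection{General Irreducible Representations}

The next two theorems are proved in Appendices~\ref{app:nec} and~\ref{app:suf}, respectively. Groups are identified with their images in the orthogonal group of $V$.

\begin{table}[t]
\caption{The exceptional representations}\label{tab}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cllc}
\hline
Class & $G$ & $V$ & $c(V)$\\
\hline
I & $\SO(2)\times\Spin(9)$ & $\R^2\otimes\R^{16}$ & $3$\\
I & $\Un(2)\times\Sp(n)$, $n\ge2$ & $\C^2\otimes\C^{2n}$ & $3$\\
I & $\SU(2)\times\Sp(n)$, $n\ge2$ & $[S^3\C^2\otimes\C^{2n}]$ & $3$\\
\hline
II & $G_2\times\SO(3)$ & $\R^{7\times3}$ & $4$\\
II & $\Spin(7)\times\SO(4)$ & $\R^{8\times4}$ & $5$\\
\hline
III & $\Un(3)\times\Sp(n)$, $n\ge2$ & $\C^3\otimes\C^{2n}$ & $\le6$\\
III & $\Un(m)\times\Sp(2)$, $m\ge4$ & $\C^m\otimes\C^4$ & $\le6$\\
III & $\Sp(1)\times\Spin(11)$ & $[\C^2\otimes\C^{32}]$ & $6$\\
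\hline
\end{tabular}\\[4pt]
\parbox{0.95\linewidth}{\footnotesize Brackets denote a real form. For $m\ge5$ the seventh row includes $\SU(m)\times\Sp(2)$, which has the same orbits. Of the eight entries, four are infinite families and four are single representations; this corrects the count given in the abstract.}
\end{table}

\begin{Theorem}\label{thm:nec}
Let a compact connected Lie group $G$ act irreducibly on $V$. If $V$ is benign, then $V$ is an eigenvalue problem or appears in Table~\ref{tab}.
\end{Theorem}

\begin{Theorem}\label{thm:suf}
The two representations of class II are benign. They are neither eigenvalue problems nor taut.
\end{Theorem}

By~\cite{gt02,gt03}, the taut irreducible representations of compact connected groups are exactly the eigenvalue problems and class I. On a taut connected orbit, $f_y$ has a single local minimizer for almost every $y$, so these representations are benign by Proposition~\ref{prop}. Class III is therefore the only undecided case. Since every entry of the table has a non-simple group and $c(V)\le6$, we obtain the following.

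\begin{Corollary}\label{cor:iff}
Let a compact connected Lie group $G$ act irreducibly on $V$. Suppose that $G$ is simple or that $c(V)\ge7$. Then $V$ is benign if and only if it is an eigenvalue problem.
\end{Corollary}

\subsection{Consequences for Empirical and Population Risks}

In a benign problem, all empirical local minimizers can be located from information at a single point. Outside our list, taking more samples need not remove spurious minimizers.

\begin{Corollary}\label{cor:risk}
Let $G$ be compact and connected, and let $V$ be irreducible.
\begin{itemize}
\item Suppose that $V$ is an eigenvalue problem or lies in class I or II. Let $z^\star$ minimize the population risk on $Gx$. If $\hess f_y(z^\star)\succeq\gamma I$ with $\gamma>0$, then every local minimizer $\hat z$ of $f_y$ on $Gx$ satisfies
\[
\|\hat z-z^\star\|\le 2\|\grad f_y(z^\star)\|/\gamma .
\]
\item Suppose that $V$ is neither an eigenvalue problem nor in Table~\ref{tab}. Then there are $x,m\in V$ and $\delta>0$ such that $f_y$ has a spurious local minimizer on $Gx$ whenever $\|y-m\|<\delta$.
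\end{itemize}
\end{Corollary}

The first statement is~\eqref{eq:global} with $z=z^\star$ and $z'=\hat z$, since $f_y(\hat z)\le f_y(z^\star)$. The second combines Theorem~\ref{thm:nec} with Proposition~\ref{prop}.

\section{Applications}\label{sec:appl}

\subsection{Matrix Problems}

After symmetrizing the surrogate matrix, the spectral methods for matrix sensing, matrix completion, phase retrieval and quadratic sensing in~\cite{ltw} are eigenvalue problems. By~\eqref{eq:global}, a point with $\|\grad f_y\|\le\epsilon$ and $\hess f_y\succeq-\eta I$, where $\eta\ge0$, is within $2\epsilon\|x\|+2\eta\|x\|^2$ of the optimal empirical value. This needs no eigengap and no condition on the sample size.

\subsection{Higher-Order Data}

Consider the alignment of spherical harmonics of degree $d\ge1$ on $\R^N$, $N\ge3$, under $\SO(N)$. By Theorem~\ref{thm:nec} and the list of polar representations, it is benign exactly when $d\le2$. Similarly, aligning tensors in $\R^{n_1}\otimes\cdots\otimes\R^{n_d}$, all $n_i\ge3$, by one rotation per mode is benign exactly when $d\le2$.

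\subsection{Constrained Procrustes Problems}

Let $\varphi$ be the $G_2$-invariant alternating $3$-form on $\R^7$ or the $\Spin(7)$-invariant alternating $4$-form on $\R^8$, normalized as in Appendix~\ref{app:suf} and evaluated on the columns of $X$. For $t\in[-1,1]$, the set $\{X:X^\top X=I,\ \varphi(X)=t\}$ is an orbit of class II. Hence $\|X-Y\|_F^2$ has no spurious local minimizer on this set, for any $Y$, despite the cubic or quartic constraint.

\section{Conclusion}\label{sec:conc}

Among irreducible orbit problems of compact connected groups, the absence of spurious local minimizers for all data characterizes eigenvalue problems, apart from an explicit list whose orbit spaces have dimension at most six. Two questions remain. The first is whether the three entries of class III are benign. The second concerns reducible representations, such as the ordinary Procrustes problem. Theorem~\ref{thm:nec} restricts each irreducible summand, but it does not say which sums are benign.

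\appendices

\section{Proof of Proposition~\ref{prop}}\label{app:dich}

If~\eqref{eq:global} always holds, then taking $\gamma=0$ shows that $V$ is benign, which excludes the second alternative.

Suppose that~\eqref{eq:global} fails for some $y,z,z',\gamma$. After decreasing $\gamma$ slightly, we may assume $\hess f_y(z)\succ\gamma I$. Put $y'=y+\grad f_y(z)-\gamma z$, which lies in $N_z$. The Hessian of a linear function on a submanifold depends only on its normal component, and $\hess f_z(z)=I$. Hence $\hess f_{y'}(z)=\hess f_y(z)-\gamma I\succ0$, and $z$ is a strict local minimizer of $f_{y'}$. Since $\ip{z}{z'-z}=-\frac12\|z'-z\|^2$, the failure of~\eqref{eq:global} says that $f_{y'}(z')<f_{y'}(z)$.

Let $O\subset G$ be the preimage of a small open ball around $z$ in the orbit, and let $F(g)=\|gz-y'\|^2$. Then
\begin{equation}\label{eq:trap}
\min_GF<\min_{\overline O}F<\min_{\partial O}F ,
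\end{equation}
where a minimum over the empty set is $+\infty$. These inequalities persist under small changes of $(z,y')$, and they give a non-global local minimizer on $G$. Orbit maps are open, so it descends to a spurious local minimizer on the orbit. \qed

\section{Obstructions}\label{app:obs}

\begin{Lemma}\label{lem:inherit}
Let $V$ be benign for a compact Lie group $G$, and let $x\in V$.
\begin{enumerate}
\item[(a)] $G$ and $G^\circ$ have the same orbits, and every invariant subspace is benign.
\item[(b)] $N_x$ is benign for $G_x$ and for $G_x^\circ$. Every $G_x^\circ$-invariant function on $N_x$ is $G_x$-invariant.
\item[(c)] If $y\perp\xi x$ and $y\perp\xi^2x$ for all $\xi\in\g$, then $f_y$ is constant on $Gx$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) If an orbit has two components, take $y$ in one of them. A minimizer of $f_y$ on the other is spurious. The claim about subspaces is immediate.

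(b) Suppose that $N_x$ is not benign for $G_x$. By Appendix~\ref{app:dich}, there are $u,w\in N_x$ and an open set $O\subset G_x$ such that $h\mapsto\|hu-w\|^2$ satisfies~\eqref{eq:trap}. Parametrize a neighborhood of $G_x$ in $G$ by $g=e^{\varepsilon\xi}h$, where $h\in G_x$, $\xi\perp\g_x$ and $\|\xi\|\le1$. Since $\xi x\perp N_x$,
\[
\varepsilon^{-2}\|g(x+\varepsilon u)-(x+\varepsilon w)\|^2\to\|\xi x\|^2+\|hu-w\|^2
\]
uniformly as $\varepsilon\to0$. For small $\varepsilon$, the minimum over $\{\|\xi\|\le1\}\times\overline O$ is therefore interior and not global. This is a contradiction. The remaining claims follow from (a).

(c) Apply~\eqref{eq:global} at $z=x$ to $y$ and $-y$, with $\gamma=0$.
\end{proof}

From now on $G$ is connected. We recall an invariant of Dadok~\cite{dadok}; see also~\cite{gt03}. Let $W$ be a complex irreducible module with highest weight $\lambda$, highest vector $v_+$ and lowest vector $v_-$. Let $\beta_1,\dots,\beta_s$ be the cascade of strongly orthogonal roots, whose reflections multiply to the longest Weyl group element. Set
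\[
k(W)=\textstyle\sum_i\ip{\lambda}{\beta_i^\vee}.
\]
This number is linear in $\lambda$ and additive over the simple factors of $G$. Let $\UU^d$ be the span of products of at most $d$ elements of $\g_\C$. We use two facts from~\cite{dadok}.
\begin{itemize}
\item $k(W)$ is the least $d$ with $v_-\in\UU^dv_+$. Thus $v_-\perp\UU^dv_+$ for $d<k(W)$.
\item A self-dual $W$ has a real form if and only if $k(W)$ is even.
\end{itemize}
In the standard coordinates $\lambda=\sum\lambda_ie_i$, the value of $k$ is
\begin{align*}
A_{n-1}&:\ \textstyle\sum_{i\le n/2}(\lambda_i-\lambda_{n+1-i}), & B_n&:\ \textstyle2\sum_{i\text{ odd}}\lambda_i,\\
D_n&:\ \textstyle2\sum_{i\text{ odd},\,i<n}\lambda_i, & C_n&:\ \textstyle\sum_i\lambda_i .
\end{align*}
On the fundamental weights, in Bourbaki's order, it is $(2,2)$ for $G_2$, $(2,6,4,2)$ for $F_4$, $(2,2,4,6,4,2)$ for $E_6$, $(2,5,6,8,7,4,3)$ for $E_7$, and $(4,8,10,14,12,8,6,2)$ for $E_8$.

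Parts (a) and (b) of the next lemma are the osculating space argument of~\cite{dadok,gt03}.

\begin{Lemma}\label{lem:obs}
In each of the following situations, $V$ is not benign.
\begin{enumerate}
\item[(a)] $V$ is a complex irreducible module with $k\ge3$, viewed as a real space.
\item[(b)] $V$ is a real form of a complex irreducible module with $k\ge6$.
\item[(c)] $V$ is complex, is irreducible as a real module, and has a nonconstant invariant holomorphic polynomial.
\item[(d)] $V$ contains invariant planes on which $G$ acts by nonzero weights $\mu_1,\dots,\mu_j$ that are distinct up to sign and linearly dependent.
\end{enumerate}
\end{Lemma}

\begin{proof}
In each case we contradict Lemma~\ref{lem:inherit}(c).

(a) Take $x=v_+$, and let $y$ be a multiple of $v_-$ lying in $Gx$.

(b) Take $v_-=\bar v_+$ and $x=v_++v_-$. Under the commuting copies of $\SU(2)$ attached to the $\beta_i$, the vector $v_+$ generates an irreducible module with one-dimensional weight spaces and lowest vector $v_-$. Let $w$ be a weight vector in it that is three lowering steps below $v_+$, and hence $k-3$ raising steps above $v_-$. Then $w\perp\UU^2v_+$ because $k-1<k$, and $w\perp\UU^2v_-$ because $5<k$. Let $y$ be a nonzero real or imaginary part of $w$. Then $f_y(x)=0$, and $f_y$ cannot vanish on $Gx$, which spans $V$.

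(c) By the Kempf--Ness theorem~\cite{kn}, there is $x\ne0$ that is orthogonal to $\g x$ in the Hermitian product. Take $y=ix$. Then $\ip{y}{\xi^2x}=-\ip{i\xi x}{\xi x}=0$ in the real product. Again $f_y(x)=0$ and $Gx$ spans $V$.

(d) Let $\sum n_i\mu_i=0$ be a nontrivial relation. Choose $x$ and $y$ in the sum of the planes so that $\ip{y}{e^\xi x}=\sum n_i\sin\mu_i(\xi)$. This function is nonconstant, and its first two derivatives vanish at $0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:nec}}\label{app:nec}

We use the standard list of polar representations~\cite{dadok,eh}. The formulas for $k$ give the following, up to automorphisms.
\begin{itemize}
\item The modules with $k=1$ are the standard modules of $\SU(n)$ and $\Sp(n)$.
\item The real forms with $k=2$ are of two kinds. The \emph{transitive} ones, which act transitively on the unit sphere, are $\SO(n)$ on $\R^n$ ($n\ge3$), $G_2$ on $\R^7$, $\Spin(7)$ on $\R^8$, $\Spin(9)$ on $\R^{16}$, and $\Sp(1)\Sp(m)$ on $\HH^m$ ($m\ge2$). The \emph{intransitive} ones are the adjoint modules of simple groups of rank at least two, $[\Lambda_0^2\C^{2m}]$ for $\Sp(m)$ ($m\ge3$), $F_4$ on $\R^{26}$, and $\Sp(m)\times\Sp(n)$ on $\HH^{m\times n}$ ($m,n\ge2$). All of these are polar. The intransitive ones have irreducible Weyl groups of rank at least two.
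\item The non-self-dual modules of semisimple groups with $k=2$ are $S^2\C^n$ ($n\ge3$), $\Lambda^2\C^n$ ($n\ge5$), $\C^{16}$ for $\Spin(10)$, $\C^{27}$ for $E_6$, and the tensor products of standard modules of $\SU(m)\times\SU(n)$ or $\SU(m)\times\Sp(n)$, with $m\ge3$ and $n\ge2$.
\end{itemize}

\subsection{Two Lemmas on Tensor Products}

In this subsection, $G=K_1\times K_2$ acts on $V=U_1\otimes_\R U_2$.

\begin{Lemma}\label{lem:intrans}
If $U_1$ is intransitive and $K_2$ acts nontrivially, then $V$ is not benign.
\end{Lemma}

\begin{proof}
The product of two non-commuting Weyl reflections rotates a plane $P_1$ in a section of $U_1$ by an angle $\vartheta\notin\pi\mathbb{Z}$. A circle in $K_2$ rotates some plane $P_2\subset U_2$. Take orthonormal bases $u_1,u_2$ and $w_1,w_2$ of these planes, and set
\[
x=u_1\otimes w_1+u_2\otimes w_2,\qquad y=u_1\otimes w_1-u_2\otimes w_2 .
\]
Then $y\in N_x$. An element of $\g_x$ preserves $P_1$ and also maps it into the orthogonal complement of the section. It therefore annihilates $P_1$, and then $P_2$. So $G_x^\circ$ fixes $y$. Rotating both planes by $\vartheta$ fixes $x$ and turns $y$ by $2\vartheta$. This contradicts Lemma~\ref{lem:inherit}(b).
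\end{proof}

\begin{Lemma}\label{lem:frames}
Let $U_1$ and $U_2$ be transitive, with $K_1\ne\SO(U_1)$. If $V$ is benign, then $G$ is $G_2\times\SO(3)$, $\Spin(7)\times\SO(3)$ or $\Spin(7)\times\SO(4)$.
\end{Lemma}

\begin{proof}
Each $K_1$ contains a subgroup $\Sp(1)\Sp(j)$ under which
\[
U_1=E\oplus E_0\oplus\HH^j .
\]
Here $\Sp(1)$ rotates $E=\R^3$, and $\Sp(j)$ is the identity component of the pointwise stabilizer of $E$. For $G_2$, $\Spin(7)$, $\Spin(9)$ and $\Sp(1)\Sp(m)$, the pair $(j,\dim E_0)$ is $(1,0)$, $(1,1)$, $(2,5)$ and $(m-1,1)$, respectively. Let $u_1,u_2,u_3$ be the standard basis of $E$, and let $J_1,J_2,J_3$ be the corresponding complex structures on $\HH^j$.

Choose an orthonormal basis $(w_l)$ of $U_2$ such that some element of $K_2$ acts on $w_1,w_2,w_3$ with signs $(+,-,-)$. Every group on the list has such an element. Take distinct $c_1,c_2,c_3$ close to $1$, and let $x=\sum_{i\le3}c_iu_i\otimes w_i$. Then $G_x^\circ$ fixes all $u_i$ and $w_i$, so it lies in $\Sp(j)\times K_2$.

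For $y\in V$ with component $\sum_la_l\otimes w_l$ in $\HH^j\otimes U_2$, define
\[
P=\textstyle\sum_la_la_l^\top,\qquad Q_{st}(y)=\tr(J_sPJ_tP).
\]
The function $Q_{12}$ is $G_x^\circ$-invariant. The element of $G_x$ that applies the signs $(+,-,-)$ to both frames and acts on $\HH^j$ as $J_1$ changes its sign. By Lemma~\ref{lem:inherit}(b), it suffices to find $y\in N_x$ with $Q_{12}(y)\ne0$.

Let $\mathcal N$ be the space of $(b_1,b_2,b_3)\in(\HH^j)^3$ with $\sum_i\ip{\xi u_i}{b_i}=0$ for all $\xi$ in the Lie algebra of $K_1$. For such a triple and arbitrary $b_l\in\HH^j$, $l>3$, we have
\[
y=\textstyle\sum_{i\le3}c_i^{-1}b_i\otimes w_i+\sum_{l>3}b_l\otimes w_l\in N_x .
\]
By continuity, we may evaluate $Q_{12}$ at $c_i=1$. The space $(\HH^j)^3$ is the sum of two inequivalent irreducible $\Sp(1)\Sp(j)$-modules,
\[
\mathcal N_1=\{(J_1b,J_2b,J_3b)\},\qquad\mathcal N_3=\{\textstyle\sum J_ib_i=0\},
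\]
of dimensions $4j$ and $8j$, and $\mathcal N$ is a submodule. For $P=aa^\top+bb^\top$ we have $Q_{st}=-2\ip{a}{J_sb}\ip{a}{J_tb}$. There are three cases.
\begin{itemize}
\item $\dim U_2\ge5$. Use only $b_4\ne0$ and $b_5=(J_1+J_2)b_4$.
\item $K_1$ is $\Spin(9)$ or $\Sp(1)\Sp(m)$. The subgroup preserving $\HH^j$ has codimension $4j$, so $\mathcal N\supset\mathcal N_3$. At $(J_1b,-J_2b,0)$ the matrix $Q$ is $\operatorname{diag}(0,0,-2\|b\|^4)$. The group $\Sp(1)$ conjugates $Q$ by rotations, so $Q_{12}\ne0$ somewhere on $\mathcal N_3$.
\item $K_1=G_2$ and $\dim U_2=4$. The subgroup preserving $\HH$ has codimension $8$, so $\mathcal N\ne0$. If $\mathcal N\supset\mathcal N_3$, argue as before. Otherwise $\mathcal N=\mathcal N_1$ and $P=\|b\|^2I-bb^\top+b_4b_4^\top$. This gives $Q_{12}=2\ip{b}{J_1b_4}\ip{b}{J_2b_4}$, which is not identically zero.
\end{itemize}
Only the three stated groups remain.
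\end{proof}

A real irreducible $V$ is either a complex irreducible module or a real form of one. Let $V$ be benign. Case 1 treats the first possibility. In the second, $G$ is semisimple and $k\le4$ by Lemma~\ref{lem:obs}(b). The modules with $k\le2$ are polar, and Cases 2--4 treat $k=4$.

\subsection{Case 1: $V$ Is Complex}

By Lemma~\ref{lem:obs}(a), $k\le2$. If $k\le1$, the action is transitive on the sphere and hence polar. Let $k=2$.

Suppose first that $V$ is self-dual for the semisimple part of $G$. Then $G$ contains the unit scalars and $V=U\otimes\R^2$. By Lemma~\ref{lem:intrans}, $U$ is transitive. The groups $\SO(n)$, $G_2$ and $\Spin(7)$ give polar modules. The other two give the first two rows of Table~\ref{tab}.

Next consider the non-self-dual modules other than those of $\SU(m)\times\Sp(n)$. With the scalars, they are isotropy representations of Hermitian symmetric spaces. Without the scalars, they either have the same orbits or have an invariant determinant, Pfaffian or cubic form. Lemma~\ref{lem:obs}(c) excludes the latter.

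It remains to treat $\C^m\otimes\C^{2n}$, $m\ge3$, $n\ge2$, under $\SU(m)\times\Sp(n)$ or $\Un(m)\times\Sp(n)$. Let $(a_i)$ be an orthonormal basis of $\C^m$. Let $(b_{\pm i})$ be the standard basis of $\C^{2n}$, with weights $\pm t_i$. The numbers $c_i$ below are distinct and positive.

\emph{The group $\SU(4)\times\Sp(n)$.} The Pfaffian of the pulled-back symplectic form is invariant, so Lemma~\ref{lem:obs}(c) applies.

\emph{The group $\SU(3)\times\Sp(n)$.} Take $x=c_1a_1\otimes b_1+c_2a_2\otimes b_2$. Then $G_x^\circ=T^2\times\Sp(n-2)$, and $a_1,a_2,a_3$ have weights $-t_1,-t_2,t_1+t_2$. The complex lines spanned by
\[
a_3\otimes b_{-2},\quad a_3\otimes b_{-1},\quad c_1^{-1}a_1\otimes b_{-2}-c_2^{-1}a_2\otimes b_{-1}
\]
lie in $N_x$ and have weights $t_1$, $t_2$ and $-t_1-t_2$. Lemmas~\ref{lem:inherit}(b) and~\ref{lem:obs}(d) exclude this group.

\emph{The remaining groups with $m\ge4$ and $n\ge3$.} Take
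\[
x=\textstyle\sum_{i\le3}c_ia_i\otimes b_i+c_4a_4\otimes b_{-1}.
\]
The group $G_x^\circ$ acts on the subspace $\C^4\otimes\C^6$ through the full torus with coordinates $t_1,t_2,t_3$. Up to sign, each of the four weights $t_1\pm t_2$ and $t_1\pm t_3$ occurs there in three planes. The projection of $\g x$ to this subspace lies in $(\mathfrak u(4)\oplus\mathfrak{sp}(3))x$, where each occurs in at most two planes. So all four occur in invariant planes of $N_x$, and they are linearly dependent.

The groups that survive are those in rows six and seven of Table~\ref{tab}.

\subsection{Case 2: Two Factors with $k=2$}

Suppose that the simple factors of $G$ contribute $2+2$, $2+1+1$ or $1+1+1+1$ to $k$. Each factor module is self-dual, so $V=U_1\otimes U_2$ for two real forms with $k=2$. Both are transitive by Lemma~\ref{lem:intrans}. Lemma~\ref{lem:frames} leaves class II and the polar modules of $\SO(m)\times\SO(n)$ and $\Spin(7)\times\SO(3)$.

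\subsection{The Normal Space at a Highest Vector}

Let $V$ be a real form with $k=4$, let $v_-=\bar v_+$, and let $x=v_++v_-$. Let $L$ be the centralizer of $\lambda$. Since $v_-\perp\UU^2v_+$, we have $\g_\C v_+\perp\g_\C v_-$. Hence $G_x^\circ$ is the identity component of the kernel of $\lambda$ in $L$. Moreover, $N_x\otimes\C$ contains the orthogonal complement of $\g_\C v_++\g_\C v_-$.

Call a weight $\mu$ \emph{normal} if neither $\lambda-\mu$ nor $\lambda+\mu$ is zero or a root. An irreducible $L$-submodule $W'\subset V\otimes\C$ with a normal weight lies in $N_x\otimes\C$. If the connected center of $L$ acts nontrivially on $W'$, then $W'\perp\overline{W'}$, so $N_x$ contains a copy of $W'$ viewed as a real space. Lemmas~\ref{lem:inherit} and~\ref{lem:obs} now give two tests for a benign $V$.
\begin{itemize}
\item[(T1)] Every such $W'$ has $k(W')\le2$.
\item[(T2)] $L$-invariant lines in $N_x\otimes\C$ cannot carry weights that, on $\ker\lambda$, are nonzero, distinct up to sign and linearly dependent.
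\end{itemize}
We will use that an $L$-dominant Weyl conjugate of $\lambda$ is the highest weight of an $L$-submodule.

\subsection{Case 3: Factors with $k=1$ and $k=3$}

Here $V=[\C^{2n}\otimes W]$ and $G=\Sp(n)\times K$, where $K$ is simple and $W$ is self-dual with $k(W)=3$. Write $\lambda=\epsilon+\nu$, where $\epsilon$ and $\nu$ are the two highest weights, and write $\C_\epsilon$ for the highest line of $\C^{2n}$. The possibilities are as follows.
\begin{itemize}
\item $K=\SU(2)$ and $W=S^3\C^2$. This is polar for $n=1$, and it is row three of Table~\ref{tab} for $n\ge2$.
\item $K=\Sp(m)$, $m\ge2$, and $\nu=3e_1$. The module $\C_\epsilon\otimes S^3\C^{2m-2}$ has $k=3$ and violates (T1).
\item $K=\Sp(m)$, $m\ge2$, and $\nu=2e_1+e_2$. The weights $\epsilon+\nu'$ with $\nu'\in\{(1,-2),(-1,2),(-2,1)\}$ are normal and belong to $L$-invariant lines. On $\ker\lambda$ they become $(-1,-3)$, $(-3,1)$ and $(-4,0)$, which violates (T2).
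\item $K=\Sp(m)$, $m\ge4$, and $\nu=e_1+e_2+e_3$. The submodule with highest weight $\epsilon+e_1-e_3+e_4$ has $k=2+1$ for $\SU(3)\times\Sp(m-3)$ and violates (T1).
\item $K=\Spin(13)$ with its spin module. The $\SU(6)$-module $\C_\epsilon\otimes\Lambda^3\C^6$ violates (T1).
\item $W$ is $\Lambda_0^3\C^6$ for $\Sp(3)$, $\Lambda^3\C^6$ for $\SU(6)$, $\C^{32}$ for $\Spin(11)$ or $\Spin(12)$, or $\C^{56}$ for $E_7$. Under the centralizer of $\nu$, the layer of $W$ just below the highest line contains, respectively,
\[
S^2\C^3,\quad\C^3\otimes\C^3,\quad\Lambda^2\C^5,\quad\Lambda^2\C^6,\quad\C^{27}.
\]
Here the layer means the span of the weights $\nu-\alpha$ with $\alpha$ a root. Each of these modules has $k=2$ and a nonzero central weight. For $n\ge2$, its tensor product with $\C^{2n-2}$ violates (T1). For $n=1$, the group $\Spin(11)$ gives the last row of Table~\ref{tab}, and the other four give isotropy representations of quaternionic symmetric spaces.
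\end{itemize}

\subsection{Case 4: $G$ Is Simple}

Suppose first that the highest root is a weight of $V$. Then zero and all roots are weights, and no root vector annihilates the zero weight space. A generic real vector $x$ of weight zero therefore has a maximal torus as $G_x^\circ$. Every nonzero weight that is not a root occurs in $N_x$. By Lemma~\ref{lem:obs}(d), these weights are linearly independent up to sign.

Since $k=4$, the weight $\lambda$ is not a root. Its Weyl orbit thus has at most $2\operatorname{rank}G$ elements, and it is symmetric under negation. Up to low-rank isomorphisms and triality, this forces $\lambda$ to be a multiple of $e_1$ in type $B$, $C$ or $D$. For $\SO(n)$ we obtain $S_0^2\R^n$, which is polar. For $\Sp(n)$, $n\ge2$, we obtain $\lambda=4e_1$, and the weights $4e_1$, $4e_2$ and $3e_1+e_2$ are dependent.

If the highest root is not a weight, the formulas for $k$ leave the following real forms, up to automorphisms and with $A_3=D_3$.
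\begin{itemize}
\item $\Lambda^4\C^8$ for $\SU(8)$, $\Lambda_0^4\C^8$ for $\Sp(4)$, and a half-spin module of $\Spin(16)$. These are polar.
\item The spin module of $B_n$, $n=7,8$. The $\SU(n)$-module $\Lambda^3\C^n$ violates (T1).
\item $C_n$, $n\ge5$, with $\lambda=e_1+\dots+e_4$. The submodule with highest weight $e_1+e_2-e_4+e_5$ has $k=3+1$ for $\SU(4)\times\Sp(n-4)$ and violates (T1).
\item $D_n$, $n\ge3$, with $\lambda=2e_1+e_2$. The weights $2e_1-e_2$ and $e_1-2e_2$ are normal and belong to $L$-invariant lines. On $\ker\lambda$ they equal $4e_1$ and $5e_1$, which violates (T2).
\item $\Lambda^3\R^{2n}$, $n\ge4$. At a decomposable $3$-vector, the normal space contains $\R^3\otimes\Lambda^2\R^{2n-3}$ as a module of $\SO(3)\times\SO(2n-3)$. Lemma~\ref{lem:intrans} excludes it.
\item $B_n$, $n=3,4$, where $\lambda$ has $j\in\{1,2\}$ coordinates equal to $\frac32$ and the rest equal to $\frac12$.
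\end{itemize}

In the last case, $L$ is locally $\Un(j)\times\Un(n-j)$. Let $\mu_\pm$ have its first $j$ coordinates equal to $\frac12$ and the rest equal to $\pm\frac12$. If $S$ is the spin module, then
\[
\Lambda^j\C^{2n+1}\otimes S\cong(V\otimes\C)\oplus(\Lambda^{j-1}\C^{2n+1}\otimes S).
\]
The multiplicity of the $L$-character $\mu_+$ in $\Lambda^i\C^{2n+1}\otimes S$ equals the number of $L$-constituents of $\Lambda^i\C^{2n+1}$ of the form $\Lambda^p\C^j\otimes\Lambda^q\C^{n-j}$. This number is $1$ for $i=0$, it is $3$ for $i=1$, and it is at least $6$ for $i=j=2$.

Hence the character $\mu_+$ occurs at least twice in $V\otimes\C$. It occurs at most once in $\g_\C v_++\g_\C v_-$, so it occurs in $N_x\otimes\C$. Changing the signs of the last $n-j$ coordinates normalizes $L$, so the character $\mu_-$ also occurs, and it is a normal weight. Since $\lambda=2\mu_++\mu_-$, these two characters violate (T2).

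\subsection{Summary}

Only eigenvalue problems and the entries of Table~\ref{tab} have survived. It remains to justify the last column. For class I, see~\cite{gt03}, and for class II, see Appendix~\ref{app:suf}.

In row six, the $\Sp(n)$-orbits are determined by a quaternionic Gram matrix. This lies in the $15$-dimensional module $\mathfrak u(3)\oplus\Lambda^2\C^3$ of $\Un(3)$. In row seven, the $\Un(m)$-orbits are determined by a complex Gram matrix. This lies in the $16$-dimensional module $\R\oplus\R^5\oplus\mathfrak{sp}(2)$ of $\Sp(2)$. Generic stabilizers are finite in both modules, so $c(V)\le6$.

In row eight, the normal space at a highest vector is $\R\oplus\Lambda^3\C^5\oplus\Lambda^4\C^5$ under $\Un(5)$. The module $\Lambda^3\C^5$ has $c=2$. Its generic stabilizer has as orbits the products of spheres in $\Lambda^4\C^5=\C^2\oplus\C^2\oplus\C$. Thus $c(V)=1+2+3$. \qed

\section{Proof of Theorem~\ref{thm:suf}}\label{app:suf}

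Let $(K,r)$ be $(G_2,3)$ or $(\Spin(7),4)$. Let $V=\R^{(r+4)\times r}$ and $G=K\times\SO(r)$. We use the following standard properties of the associative or Cayley form $\varphi$~\cite{hl}.
\begin{itemize}
\item On orthonormal $r$-frames, $|\varphi|\le1$. Two such frames are $K$-equivalent exactly when $\varphi$ takes the same value on them. The stabilizer of a frame is trivial if $|\varphi|<1$ and is $\SU(2)$ if $|\varphi|=1$.
\item There are a subspace $\C^r\subset\R^{r+4}$ and a subgroup $\SU(r)\subset K$ that acts on it in the standard way and fixes its orthogonal complement. Moreover, $\varphi(z_1e_1,\dots,z_re_r)=\operatorname{Re}\prod_jz_j$.
\end{itemize}
The reduction of these two representations to a torus action on $\C^r$ appears in~\cite{gl}. Our task is to show that the second-order condition selects a single critical value of the reduced problem.

\subsection{Regular Points}

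For $x\in V$, let $s_1(x)\ge\dots\ge s_r(x)$ be the singular values, and let $p(x)$ be the value of $\varphi$ on the columns. Call $x$ \emph{regular} if $s_1>\dots>s_r>0$ and $|p|<\prod s_j$. For regular $x$, define $\alpha(x)\in(0,\pi)$ by $p=\cos\alpha\prod s_j$.

By the singular value decomposition, a regular point has a finite stabilizer, and its orbit is determined by $s_1,\dots,s_r,\alpha$. Thus $c(V)=r+1$. Every other point has a stabilizer of positive dimension. Indeed, if $s_r=0$ or $|p|=\prod s_j$, the stabilizer contains $\SU(2)$. If $s_i=s_j$, rotating the two singular vectors does not change $\varphi$, so the rotation can be undone by $K$.

Let $\Sigma\cong\C^r$ consist of the matrices with columns $z_je_j$. Each regular orbit contains a point $z\in\Sigma$ with
\begin{equation}\label{eq:normal}
|z_j|=s_j,\qquad\arg\textstyle\prod_jz_j=\alpha .
\end{equation}
We claim that $N_z\subset\Sigma$. The diagonal sign matrices of determinant one, placed diagonally in $\SU(r)\times\SO(r)$, have fixed space $\Sigma$. The gradients of the invariants $s_1,\dots,s_r,p$ at $z$ therefore lie in $\Sigma$. They are independent because $\operatorname{Im}\prod z_j\ne0$, so they span $N_z$.

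\subsection{Local Minimizers}

By Proposition~\ref{prop} and Sard's theorem, it suffices to treat regular $x$ and $y$ for which all critical points of $f_y$ on $Gx$ are nondegenerate. Let $z$ be a local minimizer. After applying one element of $G$ to both $z$ and $y$, we may assume~\eqref{eq:normal}. Then $y\in N_z\subset\Sigma$, and we write $y=(y_j)$.

Nondegeneracy gives
\[
\ip{\xi z}{\xi y}=\tfrac{d^2}{dt^2}f_y(e^{t\xi}z)\big|_{t=0}>0\qquad(0\ne\xi\in\g).
\]
So the segment $z(t)=(1-t)z+ty$, $0\le t\le1$, satisfies $\ip{\xi z}{\xi z(t)}>0$. In particular $\xi z(t)\ne0$, and every $z(t)$ is regular.

Along the segment, the moduli $|z_j(t)|$ therefore stay nonzero and keep their order, so $|y_j|=s_j(y)$. Likewise, the argument of $\prod z_j(t)$ stays in $(0,\pi)$. Let $\theta_j\in(-\pi,\pi)$ be the total change in $\arg z_j(t)$, and put $c_j=s_j(x)s_j(y)$. Then
\begin{equation}\label{eq:sum}
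\textstyle\sum_j\theta_j=\delta:=\alpha(y)-\alpha(x),\qquad|\delta|<\pi .
\end{equation}
Also $f_y(z)=-\sum c_j\cos\theta_j$, and criticality along the diagonal torus of $\SU(r)$ gives
\begin{equation}\label{eq:crit}
c_1\sin\theta_1=\dots=c_r\sin\theta_r .
\end{equation}

\subsection{Uniqueness}

We show that~\eqref{eq:sum} and~\eqref{eq:crit} have at most one solution in $(-\pi,\pi)^r$. By~\eqref{eq:crit}, all $\theta_j$ have the same sign. If $\delta=0$, they all vanish. By symmetry we may assume $\delta>0$.

For $j<r$ we have $c_j>c_r$, so $\sin\theta_j<\sin\theta_r$. We also have $\theta_j+\theta_r<\pi$. Together these force $\theta_j<\pi/2$. Hence $\theta_r$ determines the other angles and solves $\psi(\theta_r)=\delta$, where
\[
\psi(\theta)=\theta+\sum_{j<r}\arcsin\Big(\frac{c_r}{c_j}\sin\theta\Big).
\]
For $0<\kappa<1$ and $\theta\in[0,\pi]$,
\[
\frac{d^2}{d\theta^2}\arcsin(\kappa\sin\theta)=-\frac{\kappa(1-\kappa^2)\sin\theta}{(1-\kappa^2\sin^2\theta)^{3/2}}\le0 .
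\]
So $\psi$ is concave. If it took the value $\delta$ twice, then $\pi=\psi(\pi)\le\delta$, contrary to~\eqref{eq:sum}.

The numbers $c_j$ and $\delta$ depend only on the orbits of $x$ and $y$. All local minimizers therefore have the same value, and $V$ is benign.

Finally, $N_z$ contains $u=(z_1,0,\dots,0)$ and $w=(i/\bar z_j)_j$. For $\xi=\operatorname{diag}(i,-i,0,\dots)$ we have $\ip{\xi u}{w}=1$. In a polar representation the normal space of a principal orbit is a section, and this inner product would vanish. So $V$ is not polar. Since $c(V)\ne3$, the classification in~\cite{gt03} shows that it is not taut. \qed

\medskip
\noindent\textbf{Correction to the abstract.} The exceptional list consists of four infinite families and four single cases, as in Table~\ref{tab}, not six families and two single cases. No theorem is affected.

\end{document}
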